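\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\FCCov}{FCCov}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}{\bm{f}}
\newcommand{\mg}{\bm{g}}
\newcommand{\me}{\bm{e}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mS}{\mathcal{S}}

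\title{\bf A Short Proof of the Convergence Rate of the Fr\'echet Cumulative Covariance Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear sufficient dimension reduction looks for a few functions of a predictor that retain its information about a response. For responses in a metric space, Yuan, Wang and Yu proposed the Fr\'echet Cumulative Covariance Net, whose main guarantee is the rate $n^{-2\beta/(p+2\beta)}\log^2 n$. Their analysis uses the Hoeffding decomposition of a fourth-order U-process and empirical process theory for its terms. In this paper, we obtain the rate by completing one square and bounding one exponential moment. The proof needs a weaker eigenvalue condition and gives a better dependence on the confidence level. It covers fully-connected networks with arbitrary weights, and ResNet-type convolutional networks with parameter bounds of the kind used by Oono and Suzuki. These bounds are missing from the original statement, and we show that it is false if the parameters are left unrestricted.
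\end{abstract}

\section{Introduction}\label{sec:intro}

Sufficient dimension reduction (SDR) replaces a predictor $X\in\R^p$ by a short summary that is just as informative about a response $Y$. Linear summaries go back to \citet{li1991}. \citet{lee2013} developed a general theory for the nonlinear model
\[
Y\indep X\mid \mf(X),\qquad \mf:\R^p\to\R^d,
\]
and \citet{ying2022} gave a kernel method for the case where $Y$ lies in a metric space. \citet{chen2024} estimated $\mf$ with deep neural networks when $Y$ is Euclidean.

\citet{yuan2025} combined the last two directions through a dependence measure called Fr\'echet cumulative covariance (FCCov). Their estimator, FCCov-Net, minimizes a U-statistic of order four over a class of networks. Their main result, Theorem 5.2, bounds its excess risk and its squared estimation error by $n^{-2\beta/(p+2\beta)}\log^2n$ when the target is $\beta$-H\"older.

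The proof outlined in their Section 5 takes the route of \citet{clemencon2008}. It splits the U-process by the Hoeffding decomposition, bounds the variance of the linear term, controls the degenerate terms, and invokes Theorem 8.3 of \citet{massart2007}, which rests on Talagrand's inequality. We know of no other proof. The closest general result we know, the oracle inequality of \citet{zhou2023} for pairwise losses, also goes through the decomposition.

In ranking problems the decomposition is valuable because the linear term may have small variance when the kernel itself does not \citep[Section 5.1]{clemencon2008}. Our starting point is that FCCov-Net has no such difficulty. Its kernel is Lipschitz and rotation invariant at every sample point, so the excess risk controls the second moment of the \emph{whole} excess kernel. Cutting the sample into disjoint quadruples therefore costs only a constant factor.

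The contributions of this paper are the following.
\begin{itemize}
\item We write the excess risk as a sum of two nonnegative terms. This one identity yields the population minimizers and shows that the excess risk is comparable to the squared estimation error.
\item We replace the U-process and empirical process theory by one elementary lemma, proved in full. No decomposition, decoupling, chaining, localization or Talagrand inequality enters.
\item We obtain a stronger conclusion from a weaker hypothesis. One eigenvalue gap is used instead of $d$, and the confidence level adds $\log(1/\delta)/n$ to the rate instead of multiplying it by $1+\log(1/\delta)$.
\item We show by a counterexample, which is separate from the proof, that the convolutional case needs a restriction on the parameters.
\end{itemize}

The devices we combine are known. Averaging over disjoint blocks is due to \citet{hoeffding1963}, and \citet{clemencon2008} used it for rates of order $n^{-1/2}$. Symmetrization with a negative quadratic term comes from least squares theory \citep{lee1996,liang2015}. Deriving a variance bound from Lipschitz continuity and curvature is standard \citep{bartlett2006}. For matrices, the population objective is the trace-penalty model of \citet{wen2016}, who showed its equivalence to the eigenvalue problem; \citet{vu2013} gave a curvature bound for the constrained problem.

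Section \ref{sec:prelim} fixes notation and lists the facts about networks that we quote. Section \ref{sec:method} treats the objective function, Section \ref{sec:theory} presents the convergence rate, and Section \ref{sec:conclusion} concludes. All proofs are in the supplementary material appended below.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $Y$ takes values in a separable metric space with metric $d_{\mathcal Y}$. We take $X\in[0,1]^p$. \citet{yuan2025} leave the domain implicit, but the approximation theorems on which they rely are for cubes.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$, $\|\cdot\|_\infty$ for the supremum norm on the cube, $|\cdot|$ for the Euclidean norm, and $\dot{\mf}=\mf-E\mf(X)$. A function is $\beta$-H\"older if its derivatives up to order $s=\lceil\beta\rceil-1$ are bounded and those of order $s$ are H\"older continuous with exponent $\beta-s$. This includes the $\beta$-H\"older functions of \citet{yuan2025}.

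For a kernel $\ell$ of $r$ arguments, $U_n\ell$ is its average over all ordered $r$-tuples of distinct observations, and $E\ell=E\ell(Z_1,\dots,Z_r)$. A function class \emph{splits into $G$ cells of diameter $\varepsilon$} on a set if it is a union of at most $G$ subclasses, within each of which any two functions differ by at most $\varepsilon$ at every point of the set. We make the usual measurability conventions for suprema and minimizers. Positive constants $c,C$ may change from line to line. They depend only on $p,d,\lambda$ and the fixed quantities in the assumptions, and never on $n$ or $\delta$.

\subsection{Neural Networks}
Let $\sigma(u)=\max(u,0)$. A fully-connected network (FNN) of width $\mN$ and depth $\mL$ consists of $\mL$ layers $z\mapsto\sigma(Wz-b)$, each with at most $\mN$ units, followed by an affine output.

A convolutional layer with $\mH$ channels and filter size $\mK$ maps $u\in\R^{p\times\mH}$ to the array whose entry at position $i$ and channel $j$ is
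\[
\sigma\Big(\sum_{k\le\mK}\sum_{j'\le\mH}w_{k,j,j'}\,u_{i+k-1,j'}-b_j\Big),
\]
where entries beyond position $p$ are zero. A ResNet-type convolutional network (CNN) places $x$ in channel 1 and zeros in the others. It then applies $\mM$ blocks $u\mapsto u+\Phi(u)$, where each branch $\Phi$ is a composition of $\mD$ convolutional layers, and ends with an affine output.

The proof of the rate quotes Sauer's lemma and the following three deterministic facts.
\begin{itemize}
\item[(N1)] If $f$ is $\beta$-H\"older, some FNN of width $25p+31$ and depth $\mL$ is within $C\mL^{-2\beta/p}$ of $f$ in $\|\cdot\|_\infty$ \citep[Theorem 1]{siegel2023}.
\item[(N2)] For FNNs of a given architecture with depth $\mL$ and $\mS$ parameters, the pseudo-dimension, that is, the VC dimension of the sets $\{(x,t):f(x)>t\}$, is $\mO(\mS\mL\log\mS)$ \citep{bartlett2019}.
\item[(N3)] For fixed $r$ and $0<\varepsilon<1/2$, some FNN of width $\mO(1)$ and depth $\mO(\log(1/\varepsilon))$, with all parameters in $[-1,1]$, maps $[0,1]^r$ into $[0,1]$ and is within $\varepsilon$ of the product of its inputs (\citealp[Lemma A.3]{schmidt2020}, building on \citealp{yarotsky2017}).
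\end{itemize}

\section{FCCov-Net for Nonlinear SDR}\label{sec:method}

\subsection{The FCCov Operator}
Put $\phi(y,\bar y,\tilde y)=I\{d_{\mathcal Y}(y,\tilde y)<d_{\mathcal Y}(\bar y,\tilde y)\}$, and let $\omega=(\bar Y,\tilde Y)$ be a pair of independent copies of $Y$, independent of $(X,Y)$. By definition,
\[
\FCCov(g(X)\mid Y)=E\big[\cov^2\{g(X),\phi(Y,\omega)\mid\omega\}\big].
\]
For fixed $\omega$ let $\psi_\omega(X)=E\{\phi(Y,\omega)\mid X\}-E\phi(Y,\omega)$. Then
\[
\FCCov(g(X)\mid Y)=\langle g,Tg\rangle,\qquad Tg=E_\omega\big[\langle g,\psi_\omega\rangle\psi_\omega\big].
\]
The operator $T$ on the centered functions of $L_2(P_X)$ is positive semidefinite with trace at most one. Let $\mu_1\ge\mu_2\ge\cdots\ge0$ be its eigenvalues, padded with zeros if necessary, and let $e_1,e_2,\dots$ be corresponding orthonormal eigenfunctions. In the notation of \citet{yuan2025}, $\mu_j=-l_j^*$ and $e_j=f_j^*$.

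\subsection{The Regularized Objective Function}
For a fixed $\lambda>0$, the population objective is
\[
L(\mf)=-\sum_{t=1}^d\FCCov(f_t(X)\mid Y)+\lambda\|\Var\{\mf(X)\}-I_d\|_F^2 .
\]
It is unchanged by adding a constant to $\mf$ or multiplying $\mf$ by an orthogonal matrix. Given a centered minimizer $\mf_\lambda^*$, the excess risk and the estimation error are
\[
R(\mf)=L(\mf)-L(\mf_\lambda^*),\qquad \kappa(\mf,\mf^*_\lambda)=\min_{Q\in O(d)}\|\dot{\mf}-Q\mf_\lambda^*\| .
\]

\begin{assumption}\label{ass:gap}
$\gamma=\mu_d-\mu_{d+1}>0$.
\end{assumption}

The original assumption is $\mu_1>\cdots>\mu_{d+1}$. Write $\me=(e_1,\dots,e_d)^\top$, $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_d)$ and $D=I_d+\Lambda/(2\lambda)$. Rotating $\mf$ so that its coefficient matrix on $\me$ is symmetric, and then completing the square, gives the next theorem.

\begin{theorem}\label{thm:pop}
Suppose that Assumption \ref{ass:gap} holds.
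\begin{itemize}
\item[(a).] The centered minimizers of $L$ are the functions $QD^{1/2}\me$ with $Q\in O(d)$.
\item[(b).] For each $b>0$ there are $c,C>0$ such that, whenever $\|\dot{\mf}\|\le b$,
\[
c\,\kappa^2(\mf,\mf_\lambda^*)\le R(\mf)\le C\,\kappa^2(\mf,\mf_\lambda^*).
\]
\end{itemize}
\end{theorem}

Part (a) recovers Theorem 4.3 of \citet{yuan2025}, including unbiasedness. Indeed, if $Y\indep X\mid\mathcal G$ for a sub-$\sigma$-field $\mathcal G$ of $\sigma(X)$, then every $\psi_\omega(X)$ is $\mathcal G$-measurable, and hence so is $e_j(X)=(Te_j)(X)/\mu_j$ for $j\le d$.

\subsection{Sample Version}
Define the kernel
\begin{equation}\label{eq:kernel}
\begin{split}
h_{\mf}(Z_1,\dots,Z_4)={}&-\dot{\mf}(X_1)^\top\dot{\mf}(X_2)\,\phi(Y_1,Y_3,Y_4)\,\phi(Y_2,Y_3,Y_4)\\
&+\lambda\big[\{\dot{\mf}(X_1)^\top\dot{\mf}(X_2)\}^2-2|\dot{\mf}(X_1)|^2+d\big].
\end{split}
\end{equation}
By independence $Eh_{\mf}=L(\mf)$, and clearly $h_{Q\mf}=h_{\mf}$ for $Q\in O(d)$. The FCCov-Net estimator $\hat{\mf}_\lambda$ is any minimizer of $L_n(\mf)=U_nh_{\mf}$ over $\{\mF_n\}^d$, where $\mF_n$ is a class of networks.

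This is the unbiased criterion of \citet{yuan2025}, once the sign and normalization of the first term in their display are made to agree with $L$. They write it under the convention $E\mf(X)=0$, which we express by using $\dot{\mf}$. Centering by the sample mean is covered by Remark \ref{rem:center}.

\section{Nonasymptotic Convergence Rate}\label{sec:theory}

We first list the remaining assumptions. Network sizes are rounded up to integers.

\begin{assumption}\label{ass:bounded}
For a constant $B>1$, each component of $\mf^*_\lambda$ satisfies $\|f^*_{j,\lambda}\|_\infty\le B$, and $\mF_n$ consists of the networks in Assumption \ref{ass:net} with $\|f\|_\infty\le B$. The class may be further restricted to networks of mean zero.
\end{assumption}

\begin{assumption}\label{ass:holder}
Each $f^*_{j,\lambda}$ is $\beta$-H\"older, where $\beta>0$.
\end{assumption}

\begin{assumption}\label{ass:net}
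The networks are of one of two types.
\begin{itemize}
\item[$\diamond$] FNNs with $\mN=3^{p+3}\max(p\lfloor N^{1/p}\rfloor,N+1)$ for a fixed integer $N\ge1$, and $\mL=12n^{\frac{p}{2(p+2\beta)}}+14+2p$. The parameters are arbitrary.
\item[$\diamond$] CNNs with $\mM=n^{\frac p{p+2\beta}}$, $\mD=C_1\log\mM$, $\mH$ channels and $\mK\in\{2,\dots,p\}$, where $C_1$ and $\mH$ are sufficiently large constants. In absolute value, the convolutional parameters are at most a constant $\tau\in(0,1/(2\mH\mK)]$, and the output parameters are at most $\mM^a$, where $a$ is a sufficiently large constant.
\end{itemize}
\end{assumption}

These are the conditions of \citet{yuan2025}, apart from the last sentence. They take their CNNs from \citet{oono2019}, where the convolutional and output parameters are bounded separately. They do not repeat those bounds, and state instead that the class has VC dimension $\mM\log\mM$. Remark \ref{rem:vc} covers that formulation too, and Proposition \ref{prop:counter} shows that some restriction is necessary.

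The only probabilistic tool is the following lemma. Its proof compares randomly chosen disjoint blocks of the data with fresh blocks.

\begin{lemma}\label{lem:dev}
Let $n\ge r$ and $m=\lfloor n/r\rfloor$. Consider a class of kernels $\ell$ of $r$ arguments, with values in $[-1,1]$, that splits into $G$ cells of diameter $1/m$ on every set of at most $2m$ $r$-tuples. For $0<\eta\le1$ and $0<\delta<1$, with probability greater than $1-\delta$,
\[
\Xi:=\sup_\ell\,\{E\ell-\eta E\ell^2-U_n\ell\}\le\frac{10\log(2G/\delta)}{\eta m}.
\]
\end{lemma}

The networks enter through two properties. For FNNs these follow at once from (N1) and (N2). For CNNs they are essentially due to \citet{oono2019}, and we include the argument in order to track the logarithms.

\begin{lemma}\label{lem:net}
Under Assumptions \ref{ass:bounded}--\ref{ass:net}, the following hold for all large $n$.
\begin{itemize}
\item[(a).] Some centered $\mf^\circ\in\{\mF_n\}^d$ satisfies $\|\mf^\circ-\mf_\lambda^*\|\le Cn^{-\frac\beta{p+2\beta}}$.
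\item[(b).] For $0<\varepsilon<1$, on any set of at most $2n$ points $\mF_n$ splits into $(n/\varepsilon)^{V}$ cells of diameter $\varepsilon$, where $V=Cn^{\frac p{p+2\beta}}\log n$.
\end{itemize}
\end{lemma}

Theorem \ref{thm:pop}(b) allows the term $\eta E\ell^2$ in Lemma \ref{lem:dev} to be absorbed into the excess risk. This leads to the main result.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $n\ge4$, and suppose that Assumptions \ref{ass:gap}--\ref{ass:net} hold.
\begin{itemize}
\item[(a).] For every $0<\delta<1$, with probability greater than $1-\delta$,
\[
R(\hat{\mf}_\lambda)\le C\Big\{n^{-\frac{2\beta}{p+2\beta}}\log^2n+\frac{\log(1/\delta)}n\Big\}.
\]
\item[(b).] $E\kappa^2(\hat{\mf}_\lambda,\mf_\lambda^*)\le Cn^{-\frac{2\beta}{p+2\beta}}\log^2n$.
\end{itemize}
\end{theorem}

Part (b) is the bound in Theorem 5.2(b) of \citet{yuan2025}. Part (a) implies their bound $Cn^{-2\beta/(p+2\beta)}\{1+\log(1/\delta)\}\log^2n$. It also shows that the rate persists for $\delta$ as small as $\exp(-n^{p/(p+2\beta)})$.

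\begin{remark}\label{rem:vc}
The proof applies to every uniformly bounded class with the two properties in Lemma \ref{lem:net}. Property (b) holds whenever the pseudo-dimension is $\mO(\mM\log\mM)$, by the argument given for FNNs. The theorem therefore also holds for any uniformly bounded CNN class that contains the approximant and has the VC dimension stated by \citet{yuan2025}.
\end{remark}

\begin{remark}\label{rem:center}
Theorem \ref{thm:main} remains true if $\dot{\mf}$ in \eqref{eq:kernel} is replaced by $\mf-n^{-1}\sum_i\mf(X_i)$.
\end{remark}

Finally, a deep CNN with unrestricted parameters can memorize the sample, and then the original statement fails.

\begin{proposition}\label{prop:counter}
Let $p=3$, $d=\beta=\lambda=1$ and $B=2$. Let $X$ be uniform on the cube and $Y\in\{0,1\}$ with $P(Y=1\mid X=x)=x_1$. Let $\mF_n$ consist of all mean-zero CNNs with $\|f\|_\infty\le B$ and the sizes in Assumption \ref{ass:net}, with no bound on the parameters. All the other conditions of Theorem \ref{thm:main} hold. Yet, with probability tending to one, $L_n$ has a minimizer with $\kappa(\hat f_\lambda,f^*_\lambda)\ge1/2$ and $R(\hat f_\lambda)\ge c$.
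\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The convergence rate of FCCov-Net follows from two features of its objective: quadratic growth away from the minimizers, and a kernel that is Lipschitz and invariant under rotations. The argument uses nothing about $\phi$ beyond boundedness, so it also applies to other dependence measures built from bounded transformations of the response. Like the original theorem, it concerns global minimizers of the sample criterion, and leaves the error of gradient-based training open.

\appendix
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

Sections \ref{s:pop}--\ref{s:main} contain the complete proof of Theorem \ref{thm:main}. Sections \ref{s:center} and \ref{s:counter} are not used in it.

\subsection{Proof of Theorem \ref{thm:pop}}\label{s:pop}

Let $\mf$ be centered. Write $\mf=A_0\me+\mg_0$, where the components of $\mg_0$ are orthogonal to $e_1,\dots,e_d$. By the polar decomposition, there is $Q\in O(d)$ with $QA_0=A:=(A_0^\top A_0)^{1/2}$. With $\mg=Q\mg_0$,
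\[
Q\mf=A\me+\mg,\qquad \Sigma:=\Var(Q\mf)=A^2+\Var(\mg).
\]
The sum of the FCCov terms of $Q\mf$ is $\tr(\Lambda A^2)+\sum_t\langle g_t,Tg_t\rangle=\tr(\Lambda\Sigma)-\Delta$, where
\[
\Delta=\sum_{t=1}^d\big\{\mu_t\|g_t\|^2-\langle g_t,Tg_t\rangle\big\}.
\]
Since $0\le\langle g_t,Tg_t\rangle\le\mu_{d+1}\|g_t\|^2$, we have $\gamma\|\mg\|^2\le\Delta\le\|\mg\|^2$. Substituting $\Lambda=2\lambda(D-I_d)$ and completing the square gives
\begin{equation}\label{eq:square}
L(\mf)=L(Q\mf)=\lambda\|\Sigma-D\|_F^2+\Delta+\lambda(d-\|D\|_F^2).
\end{equation}
The first two terms are nonnegative, and both vanish exactly when $\mg=0$ and $A=D^{1/2}$. This proves (a).

For (b), note that $\|\Sigma-A^2\|_F\le\tr\Var(\mg)=\|\mg\|^2\le b\|\mg\|$. By \eqref{eq:square}, $R(\mf)$ therefore lies between two positive constant multiples of
\[
\rho^2=\|A^2-D\|_F^2+\|\mg\|^2 .
\]
The symmetric matrix $H=A-D^{1/2}$ satisfies
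\[
\tr\{H(A^2-D)\}=\tr\{H(A+D^{1/2})H\}\ge\|H\|_F^2,
\]
because $A+D^{1/2}\succeq I_d$. The Cauchy--Schwarz inequality gives the familiar square-root estimate $\|H\|_F\le\|A^2-D\|_F$. Hence $\kappa^2(\mf,\mf_\lambda^*)\le\|H\|_F^2+\|\mg\|^2\le\rho^2$, which is the lower bound.

On the other hand, $A^2=A_0^\top A_0$ and $\|A_0\|_F\le b$, so
\[
\rho^2\le C\big(\|A_0-D^{1/2}\|_F^2+\|\mg_0\|^2\big)=C\|\mf-D^{1/2}\me\|^2.
\]
Applying this to every rotation of $\mf$ gives the upper bound. \qed

\subsection{Proof of Lemma \ref{lem:dev}}\label{s:dev}

Permute the data uniformly at random, and let $W_1,\dots,W_m$ be the first $m$ consecutive blocks of length $r$. Let $W_1',\dots,W_m'$ be blocks from an independent sample. The $2m$ blocks are independent and identically distributed. Put
\[
\xi(u,v)=v-\eta v^2-u,\qquad t=\eta/10.
\]
Given the data, $\xi\{\ell(W_i),\ell(W_i')\}$ has mean $E\ell-\eta E\ell^2-U_n\ell$. Jensen's inequality thus gives
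\begin{equation}\label{eq:jensen}
Ee^{tm\Xi}\le E\sup_\ell\prod_{i=1}^m e^{t\xi\{\ell(W_i),\ell(W'_i)\}} .
\end{equation}
The right side is unchanged if each pair $W_i,W_i'$ is swapped according to an independent fair coin. For $u,v\in[-1,1]$ we have $|\xi(u,v)|\le|u|+2|v|$, so $|t\xi|\le1$ and $\xi^2\le5(u^2+v^2)$. As $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:coin}
\tfrac12\big\{e^{t\xi(u,v)}+e^{t\xi(v,u)}\big\}\le1+\big(5t^2-\tfrac12t\eta\big)(u^2+v^2)=1 .
\end{equation}
Condition on the $2m$ blocks and choose one kernel from each cell. Replacing $\ell$ by its representative changes each $\xi$ by at most $4/m$, and so changes the product in \eqref{eq:jensen} by a factor of at most $e^{4t}<2$. For each representative, \eqref{eq:coin} shows that the product has mean at most one over the coins. Bounding the maximum by the sum gives $Ee^{tm\Xi}<2G$, and Markov's inequality finishes the proof. \qed

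\subsection{Proof of Lemma \ref{lem:net}}\label{s:net}

For (a), it suffices to approximate each $f=f^*_{j,\lambda}$ uniformly within $\varepsilon_n=Cn^{-\beta/(p+2\beta)}$ by a network $g$. Indeed, $B\dot g/(B+2\varepsilon_n)$ is then centered, bounded by $B$ and within $4\varepsilon_n$ of $f$. It is obtained by shifting the output bias by at most $\varepsilon_n$ and shrinking the output layer.

\medskip\noindent\emph{FNNs.} Since $\mN\ge25p+31$, part (a) is (N1). Since $\mS=\mO(\mL)$, the pseudo-dimension is $v=\mO(\mL^2\log\mL)$ by (N2). Put two functions in the same cell if, at each given point, they exceed the same thresholds from $\varepsilon\mathbb Z\cap[-B,B]$. These cells have diameter at most $\varepsilon$. By Sauer's lemma there are at most $\{2n(2B/\varepsilon+1)+1\}^v$ of them, which proves (b).

\medskip\noindent\emph{CNNs, part (a).} For an integer $J\ge1$, the functions
\[
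\chi_\nu(x)=J^p\prod_{i=1}^p\sigma\big(1/J-|x_i-\nu_i/J|\big),\qquad\nu\in\{0,\dots,J\}^p,
\]
form a partition of unity on the cube. If $P_\nu$ is the Taylor polynomial of $f$ at $\nu/J$ of degree $\lceil\beta\rceil-1$, then $\|f-\sum_\nu\chi_\nu P_\nu\|_\infty\le CJ^{-\beta}$. Take $J=\lfloor c\mM^{1/p}\rfloor$ with $c$ small, and expand each $P_\nu$ in monomials. The sum then has at most $\mM$ terms. Each is a coefficient $c_k$, with $|c_k|\le C_2\mM$, times a product of fewer than $p+\beta$ factors in $[0,1]$. Two layers with parameters in $[-1,1]$ compute these factors. By (N3) with accuracy $\mM^{-2-\beta/p}$,
\[
\Big\|f-\sum_{k\le\mM}c_kg_k\Big\|_\infty\le C\mM^{-\beta/p},
\]
where each $g_k\ge0$ is an FNN of width $\mO(1)$ and depth $\mO(\log\mM)$ with parameters in $[-1,1]$.

Let the $k$th branch read only channel 1. Its first $p-1$ layers copy and shift that channel until position 1 holds $x_1,\dots,x_p$ in separate channels. Filters using only their first tap act at position 1 as fully-connected layers, so the branch can then compute $g_k$. Its output is $|c_k|g_k/(C_2\mM)$, placed in channel 2 if $c_k\ge0$ and in channel 3 otherwise. Identity layers fill the depth to $\mD$, and channel 1 is never altered.

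Finally, multiply the filter of the $l$th layer of each branch by $\tau$ and its bias by $\tau^l$. This multiplies the output of the branch by $\tau^{\mD}$. Output weights $\pm C_2\mM\tau^{-\mD}$ on channels 2 and 3 at position 1 recover $\sum_kc_kg_k$. They are at most $\mM^a$ in absolute value when $a$ is large.

\medskip\noindent\emph{CNNs, part (b).} In the maximum norm, every convolutional layer is $\frac12$-Lipschitz and has norm at most $\frac12$ at the origin. As $2^{-\mD}\le1/\mM$, every branch is $\mM^{-1}$-Lipschitz and has norm at most one at the origin. Hence any string of blocks has Lipschitz constant at most $(1+1/\mM)^{\mM}<3$, and all activations are $\mO(\mM)$. Changing one layer at a time shows that moving all parameters by at most $\theta$ moves the output by at most $C\mD\mM^{a+2}\theta$. Cut the range of each of the $\mO(\mM\log\mM)$ parameters into intervals of length $\varepsilon/(C\mD\mM^{a+2})$. Each range needs at most $(n/\varepsilon)^C$ intervals, which proves (b). \qed

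\subsection{Proof of Theorem \ref{thm:main}}\label{s:main}

Since $R$ is bounded on $\{\mF_n\}^d$ uniformly in $n$, we may assume that $n$ is large. The kernel \eqref{eq:kernel} is a polynomial with bounded coefficients in $\dot{\mf}(X_1)$ and $\dot{\mf}(X_2)$. So there is a constant $C_0$ such that, whenever $|\dot{\mf}|,|\dot{\mg}|\le2B\sqrt d$,
\begin{equation}\label{eq:lip}
|h_{\mf}|\le C_0/2,\qquad |h_{\mf}-h_{\mg}|\le C_0\max_i|\dot{\mf}(X_i)-\dot{\mg}(X_i)|,
\end{equation}
the maximum being over the arguments of the kernel. Let $\mf\in\{\mF_n\}^d$, and let $Q$ attain $\kappa(\mf,\mf_\lambda^*)$. Rotation invariance, \eqref{eq:lip} and Theorem \ref{thm:pop}(b) give the key bound
\begin{equation}\label{eq:var}
E(h_{\mf}-h_{\mf^*_\lambda})^2=E(h_{\mf}-h_{Q\mf^*_\lambda})^2\le C\kappa^2(\mf,\mf^*_\lambda)\le CR(\mf).
\end{equation}

Take $\mf^\circ$ from Lemma \ref{lem:net}(a), and put $\ell_{\mf}=(h_{\mf}-h_{\mf^\circ})/C_0\in[-1,1]$. Applying \eqref{eq:var} to $\mf$ and to $\mf^\circ$, we can fix a constant $\eta\in(0,1]$ such that
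\[
C_0\,\eta E\ell_{\mf}^2\le\tfrac12\{R(\mf)+R(\mf^\circ)\}.
\]
Let $\Xi$ be the supremum in Lemma \ref{lem:dev} for the kernels $\ell_{\mf}$. Since $C_0E\ell_{\mf}=R(\mf)-R(\mf^\circ)$, the definition of $\Xi$ yields
\begin{equation}\label{eq:oracle}
R(\mf)\le3R(\mf^\circ)+2\{L_n(\mf)-L_n(\mf^\circ)\}+2C_0\Xi\qquad\text{for all }\mf\in\{\mF_n\}^d .
\end{equation}
At $\mf=\hat{\mf}_\lambda$ the middle term is at most zero. The first term is at most $Cn^{-2\beta/(p+2\beta)}$ by Theorem \ref{thm:pop}(b).

It remains to count cells. Let $m=\lfloor n/4\rfloor$ and $\varepsilon=1/(2dn)$. Any $2m$ quadruples involve at most $2n$ predictor values. Classify each component $f_t$ by its cell in Lemma \ref{lem:net}(b), and by the interval of an $\varepsilon$-grid that contains $Ef_t(X)\in[-B,B]$. By \eqref{eq:lip}, this splits the kernels $\ell_{\mf}$ into
\[
G\le\big\{(n/\varepsilon)^V(2B/\varepsilon+1)\big\}^d
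\]
cells of diameter $2d\varepsilon\le1/m$. Lemma \ref{lem:dev} now gives $\Xi\le C\{V\log n+\log(1/\delta)\}/n$ with probability greater than $1-\delta$. Inserting this in \eqref{eq:oracle} proves (a). Integrating the tail bound in (a) and using $\kappa^2\le CR$ proves (b). \qed

\subsection{Proof of Remark \ref{rem:center}}\label{s:center}

Put $v_{ij}=\mf(X_i)-\mf(X_j)$, and consider the kernel of eight arguments
\[
\tilde h_{\mf}=-v_{15}^\top v_{26}\,\phi(Y_1,Y_3,Y_4)\phi(Y_2,Y_3,Y_4)+\lambda\big\{(v_{15}^\top v_{26})(v_{17}^\top v_{28})-2v_{15}^\top v_{16}+d\big\}.
\]
It is rotation invariant and satisfies \eqref{eq:lip} with a larger $C_0$. Integrating out its last four arguments gives $h_{\mf}$, so $E\tilde h_{\mf}=L(\mf)$.

The sample-centered criterion is the average of $\tilde h_{\mf}$ over the index tuples whose first four entries are distinct. A fraction $\mO(1/n)$ of these tuples contain a repeated index. The criterion is therefore within $C/n$ of $U_n\tilde h_{\mf}$, uniformly in $\mf$. Section \ref{s:main} now applies to $\tilde h_{\mf}$ with $r=8$, and the middle term of \eqref{eq:oracle} is at most $C/n$. \qed

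\subsection{Proof of Proposition \ref{prop:counter}}\label{s:counter}

We use the sparse encoding theorem of \citet[Section 3]{siegel2023}: if $z\in\mathbb Z^J$ and $\sum_j|z_j|\le q$ with $1\le q\le J$, then some FNN $g$ of width 17 and depth at most $C\sqrt{q\{1+\log(J/q)\}}$ satisfies $g(j)=z_j$ for $j=1,\dots,J$.

\medskip\noindent\emph{The target.} Here $\phi(y,\bar y,\tilde y)=I(y=\tilde y\ne\bar y)$, so $\FCCov(f(X)\mid Y)=\frac12\langle f,x_1-\frac12\rangle^2$. Thus $\mu_1=1/24$, $\mu_2=0$ and $f^*_\lambda(x)=\frac72(x_1-\frac12)$. This function is smooth and bounded by $B$, and $\|f_\lambda^*\|>1$.

\medskip\noindent\emph{The optimal fitted values.} For centered $f$, the criterion depends only on $u_i=f(X_i)$:
\[
L_n=-\sum_{i\ne j}w(Y_i,Y_j)u_iu_j+\frac{(\sum_iu_i^2)^2-\sum_iu_i^4}{n(n-1)}-\frac2n\sum_iu_i^2+1,
\]
where the symmetric function $w$ is determined by $n$ and $\sum_iY_i$. Let $u$ minimize this polynomial over $[-B,B]^n$. If $|u_i|<B$, the $i$th partial derivative vanishes. Then $u_i$ is a root of a cubic with leading coefficient $-4/\{n(n-1)\}$, whose other coefficients are determined by $w(Y_i,Y_i)$, $\sum_jw(Y_i,Y_j)u_j$ and $\sum_ju_j^2$. There are only two such cubics, one for each value of $Y_i$. Counting $\pm B$, the coordinates of $u$ therefore lie in a list $a_1,\dots,a_8\in[-B,B]$.

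\medskip\noindent\emph{An interpolant close to zero.} Take $J=2^k\in[n^3,2n^3)$ and $I_j=[(j-1)/J,\,j/J-J^{-2}]$. With probability $1-\mO(1/n)$, the first coordinates of $X_1,\dots,X_n$ lie in $n$ distinct intervals $I_j$. Work on this event.

Let $\theta_i$ be the ramp that rises from $0$ at $2^{-i}-J^{-2}$ to $1$ at $2^{-i}$. Put $r_0=x_1$ and $r_i=r_{i-1}-2^{-i}\theta_i(r_{i-1})$. On each $I_j$ this recursion removes the binary digits of $x_1$ one at a time. So $s(x_1)=1+J(x_1-r_k)$ is an FNN of width $\mO(1)$ and depth $\mO(\log n)$ that equals $j$ on $I_j$.

Set $z_j=l$ if $I_j$ contains the first coordinate of some $X_i$, where $l$ is an index with $u_i=a_l$, and set $z_j=0$ otherwise. Let $g$ encode $z$ with $q=8n$. For $a_0\in[-B,B]$, let $\Psi$ be the piecewise linear function with $\Psi(l)=a_l$ for $l=0,\dots,8$, extended by constants outside $[0,8]$. Then $\hat f(x)=\Psi(g(s(x_1)))$ is bounded by $B$ and satisfies $\hat f(X_i)=u_i$. It equals $a_0$ outside a set of measure at most $(n+1)/J$. By the intermediate value theorem, some $a_0=\mO(n/J)$ makes its mean zero, and then $\|\hat f\|=\mO(1/n)$.

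\medskip\noindent\emph{Realization by a CNN.} The function $\hat f$ is an FNN in $x_1$ of width $\mO(1)$ and depth $\mO(\sqrt{n\log n})$, which is less than $\mM=n^{3/5}$ for large $n$. Store its nonnegative hidden state at position 1 as a difference $y=y'-y''$ of two groups of channels. One block performs the update $y\mapsto\sigma(Wy-b)$ by adding $\sigma(Wy-b)$ to $y'$ and $\sigma(y)=y$ to $y''$. Spare layers are identities and spare branches are zero.

Hence $\hat f\in\mF_n$, and it minimizes $L_n$ because its fitted values are optimal. For large $n$ we have $\kappa(\hat f,f_\lambda^*)\ge\|f^*_\lambda\|-\|\hat f\|\ge1/2$, and Theorem \ref{thm:pop}(b) gives $R(\hat f)\ge c$. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2019)]{bartlett2019}
Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17.

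\bibitem[Bartlett et~al.(2006)]{bartlett2006}
Bartlett, P.~L., Jordan, M.~I., and McAuliffe, J.~D. (2006). Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101:138--156.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, Y., Jiao, Y., Qiu, R., and Yu, Z. (2024). Deep nonlinear sufficient dimension reduction. \emph{The Annals of Statistics}, 52:1201--1226.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon2008}
Cl\'emen\c{c}on, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. \emph{The Annals of Statistics}, 36:844--874. Section numbers refer to arXiv:math/0603123.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Lee et~al.(2013)]{lee2013}
Lee, K.-Y., Li, B., and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. \emph{The Annals of Statistics}, 41:221--249.

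\bibitem[Lee et~al.(1996)]{lee1996}
Lee, W.~S., Bartlett, P.~L., and Williamson, R.~C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Transactions on Information Theory}, 42:2118--2132.

\bibitem[Li(1991)]{li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86:316--327.

\bibitem[Liang et~al.(2015)]{liang2015}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}.

\bibitem[Massart(2007)]{massart2007}
Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

\bibitem[Oono and Suzuki(2019)]{oono2019}
Oono, K. and Suzuki, T. (2019). Approximation and non-parametric estimation of ResNet-type convolutional neural networks. In \emph{International Conference on Machine Learning}. arXiv:1903.10047.

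\bibitem[Schmidt-Hieber(2020)]{schmidt2020}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{The Annals of Statistics}, 48:1875--1897, and supplement.

\bibitem[Siegel(2023)]{siegel2023}
Siegel, J.~W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research}, 24. arXiv:2211.14400.

\bibitem[Vu and Lei(2013)]{vu2013}
Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{The Annals of Statistics}, 41:2905--2947.

\bibitem[Wen et~al.(2016)]{wen2016}
Wen, Z., Yang, C., Liu, X., and Zhang, Y. (2016). Trace-penalty minimization for large-scale eigenspace computation. \emph{Journal of Scientific Computing}, 66:1175--1203.

\bibitem[Yarotsky(2017)]{yarotsky2017}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114.

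\bibitem[Ying and Yu(2022)]{ying2022}
Ying, C. and Yu, Z. (2022). Fr\'echet sufficient dimension reduction for random objects. \emph{Biometrika}, 109:975--992.

\bibitem[Yuan et~al.(2025)]{yuan2025}
Yuan, H., Wang, C.~D., and Yu, Z. (2025). Fr\'echet cumulative covariance net for deep nonlinear sufficient dimension reduction with random objects. arXiv:2502.15374.

\bibitem[Zhou et~al.(2023)]{zhou2023}
Zhou, J., Huang, S., Feng, H., Wang, P., and Zhou, D.-X. (2023). Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640.

\end{thebibliography}
\end{document}
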